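# Selection of Range Views: Competing with Arbitrary Summaries in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A data warehouse speeds up range aggregate queries by storing the aggregates of selected ranges. A query is then answered as a disjoint union of stored ranges and base tuples. Gupta and Mumick asked for approximation algorithms for selecting range views. We study the version in which every axis-parallel box is a candidate view of unit size, and a query is charged for the values it reads.

We show that, for range sums in any fixed dimension $d$, materialized views are close to the best possible use of space on every table and every workload. Consider any $k$-word summary of a table of $n$ tuples, linear or not, from which queries are answered exactly with the help of some tuple reads. A polynomial-time algorithm selects $O(k\varepsilon^{-3}\log^{2d-1}n)$ views. With them, the workload reads at most $1+\varepsilon$ times as many tuples as with the summary, and $O(\log^d n)$ views per query. A logarithmic factor in space is necessary, so the dependence on $n$ is optimal for $d=1$. For rectangles in the plane, we also give a deterministic constant-factor approximation of the optimal benefit that uses no extra space.

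**Keywords:** View Selection, Range Queries, Data Warehouse, Approximation Algorithms.

## 1 Introduction

Many questions put to a data warehouse are range aggregates, such as total sales for a span of dates, prices and customer ages. Scanning the qualifying tuples is slow, and there are too many ranges to precompute them all. The designer therefore stores the aggregates of a few ranges, and each query combines stored values with whatever tuples they miss.

Gupta and Mumick [1] modeled such choices by AND-OR view graphs. Their polynomial-time guarantees concern special cases, chiefly those in which a query uses one view or has one plan. Range queries fit neither case, because a range can be assembled from several views in many incompatible ways. Their article closes by asking for approximation algorithms for, among other cases, range views that correspond to rectangles in the plane.

Two further questions lie behind this one. First, the known greedy guarantees concern the *benefit*, or time saved. If the optimum saves 99.9% of the time, a solution with 63% of its benefit can be hundreds of times slower. Can the response time itself be guaranteed? Second, the same space could hold prefix sums, wavelet coefficients, or an encoding designed for the workload. How much is lost by deciding to store views at all?

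We answer these questions for a fixed number $d$ of attributes, unit-size aggregate views, and a cost that counts the values read.

- **Response time (Theorem 3).** In polynomial time we select $O(k\varepsilon^{-3}\log^{2d-1}n)$ box views. They need at most $1+\varepsilon$ times the tuple reads of *any* $k$-word summary that supports exact range sums, and $O(\log^d n)$ view reads per query. The summary may be nonlinear, may depend on the workload, and is read free of charge.
- **Necessity of extra space (Theorem 4).** Already on a line, $\Omega(k\log n)$ views can be required.
- **Benefit (Theorems 5–7).** In the plane we select $k$ views with a constant fraction of the optimal benefit. If only tuple reads are charged, $O_\varepsilon(k)$ views attain a $1-\varepsilon$ fraction in expectation. For $d\ge3$ we obtain an $O(\log^{d-2}n)$-approximation with $k$ views.

**Article Organization.** Section 2 defines the problem and the competing uses of space. Section 3 treats response time, and Section 4 treats benefit. Sections 5 and 6 contain related work and concluding remarks. The lemmas are proved in Appendix A.

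## 2 Range-View Selection Problem Formulation

### 2.1 Range View Graphs

The base table $P$ has $n\ge2$ tuples. Each tuple $p$ has $d$ ordered attributes and a measure $a_p$. We break ties by tuple identifier and replace attribute values by their ranks, which preserves every range query. Constants in $O(\cdot)$ may depend on $d$.

**Definition 1 (Range View)** A *box* is a product of $d$ intervals. We identify it with the set of tuples that it contains. A *range view* stores the aggregate of the measures in a box, and occupies one unit of space. □

**Definition 2 (Plan)** Given a set $M$ of views, a *plan* for a box $q$ is a partition of $q$ into members of $M$ and single tuples. Its cost is the number of parts. The least cost of a plan is $Q(q,M)$. □

In the terms of [1], this is an implicitly given AND-OR view graph. It has one AND arc for each partition of a box into smaller boxes, zero arc costs, and unit reading costs. As there, finding a plan and locating its inputs are not charged. Since the parts are disjoint, a plan is valid for every associative and commutative aggregate.

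### 2.2 The Selection Problem

A *workload* is a list of boxes $q$ with frequencies $f_q$ that sum to 1. The *response time* and the *benefit* of $M$ are
$$\tau(M)=\sum_q f_q\,Q(q,M),\qquad B(M)=\tau(\emptyset)-\tau(M).$$
The problem is to minimize $\tau(M)$, or to maximize $B(M)$, subject to a bound on $|M|$. Our algorithms output plans as well as views.

**EXAMPLE 1** Take four tuples on a line, one query containing all of them, and $M=\{\{2,3\}\}$. Adding either $\{1,2\}$ or $\{3,4\}$ leaves the cost at 3, while adding both lowers it to 2. Thus the monotonicity property on which the greedy analysis of [1] rests fails for range views. □

The problem is NP-hard in the plane. We reduce from finding the largest number $\alpha$ of disjoint squares among $k$ distinct congruent axis-parallel squares on a polynomial-size integer grid, which is NP-hard [2]. Let $P$ consist of the grid points in the squares, with $\sigma\ge4$ points in each square. Give each square relative frequency $n+1$, and give the query $P$ relative frequency 1. The optimal $k$ views must be the squares themselves, and the query $P$ then costs $n-(\sigma-1)\alpha$.

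### 2.3 Competing Uses of Space

We compare our selections with two kinds of competitors. Each includes every set of $k$ range views.

**Definition 3 (Set Family)** A *$k$-set family* consists of $k$ arbitrary subsets of $P$. A tuple of $q$ is *covered* for $q$ if it lies in a member that is contained in $q$. We write $u_q$ for the number of uncovered tuples of $q$. Plans and benefit are defined as before, except that the parts of a plan may overlap, as is valid for MIN and MAX. Every such plan reads at least $u_q$ tuples. □

**Definition 4 (Summary)** Let the measures lie in $\mathbb Z_m$, for any $m\ge2$. A *$k$-word summary* is an arbitrary function $E:\mathbb Z_m^P\to\mathbb Z_m^k$, together with a decoder for each query $q$. The decoder is given $E(a)$, reads measures adaptively, and must output $\sum_{p\in q}a_p$.

Let $\pi_q(p)$ be the probability that this decoder reads $a_p$ when $a$ is uniformly random. Its expected number of tuple reads is $t_q=\sum_p\pi_q(p)$. □

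The summary may depend on the attributes and on the workload, and its computation is unrestricted. Charging it for average reads, and asking only for sums modulo $m$, strengthens our comparison.

## 3 Minimizing Query Response Time

### 3.1 Motivation

We cannot search through all summaries. We therefore optimize over a restricted kind of selection, a range tree with only a few breakpoints. We then prove that every summary can be imitated by such a selection.

**Problem:** Given $P$, a workload and a quantity $S$, select at most $S$ range views with small response time.

### 3.2 The Cut Algorithm

Put
$$h=\lceil\log_2 n\rceil,\qquad \lambda=2h+1,\qquad \Lambda=\lambda^{d-1}.$$
The *dyadic intervals* are those obtained by repeatedly halving $\{1,\dots,2^h\}$. The *type* of a dyadic interval records its length and whether it is a left or a right half. The full interval has its own type, so there are $\lambda$ types. We order the left halves of each length from left to right, and the right halves from right to left.

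An interval $X$ is partitioned by its maximal dyadic subintervals. Suppose that one of these, $I$, is a left half. Then $X$ does not contain the last point of the sibling of $I$, so $X$ misses all later intervals of the type of $I$. The case of a right half is symmetric.

A *column* is a product of $d-1$ dyadic intervals with the whole last axis. Its type is the list of the types of its factors. Columns of one type are disjoint, and we order them lexicographically. For $d=1$ there is a single column.

Decomposing the first $d-1$ sides of a query $q$ into maximal dyadic intervals partitions $q$ into *strips* $q\cap C$, where each $C$ is a column. Looking at the first factor in which two columns differ gives the following fact.

**Observation 1** *If $q$ has a strip in column $C$, then $q$ misses every later column of the same type. In particular, $q$ has at most one strip of each type, and at most $\Lambda$ strips.*

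List the tuples of each column in the order of the last attribute. A *run* is a set of consecutive tuples in this list. Every run is a box, and every strip is a run. A *cut* is a position in one column's list, either between two neighbors or at an end.

Given a set $\Gamma$ of cuts, consider those that lie within a strip or at its ends. The *core* of the strip is the run between the first and the last of them. It is empty if there are fewer than two. Let $\varphi(q,\Gamma)$ be the number of tuples of $q$ outside the cores of its strips. Adding cuts never increases $\varphi$.

**Algorithm 1 Cut Algorithm**

```
Given: the table P, a workload, and the space constraint S.
BEGIN
  Find a set Γ of at most S/2 cuts that minimizes Σ_q f_q φ(q,Γ).
  for each column with at least two cuts
    Build a balanced binary tree whose leaves are the runs
      between consecutive cuts.
    Materialize the union of the leaves below each node.
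  end for;
  return the materialized views;
END.
```

**Lemma 1** *Algorithm 1 runs in polynomial time and selects at most $S$ views. Each query $q$ gets a plan with $\varphi(q,\Gamma)$ tuples and at most $\lambda^d$ views. Each tuple lies in at most $(h+1)^d$ views.*

By the last statement, a change to one measure affects only $O(\log^d n)$ views.

### 3.3 Comparison with Set Families

The simpler comparison shows how the order on columns is used.

**Theorem 1** *If $S\ge4\Lambda k$, then Algorithm 1 returns a set $M$ with $\tau(M)\le\sum_q f_qu_q+\lambda^d$ for every $k$-set family. In particular, $O(k\log^{d-1}n)$ views come within an additive $O(\log^dn)$ of the optimal response time for $k$ views.*

**Proof:** In each strip of each query $q$, cut just before the first tuple covered for $q$ and just after the last, if there is any. Then $\varphi(q,\Gamma)\le u_q$. By Lemma 1, it suffices to show that $|\Gamma|\le2\Lambda k$.

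Fix a column type. List the distinct cuts made after a last covered tuple, first by column and then by position. Let the $i$th cut follow tuple $p_i$ and be made for query $q_i$. Choose a member $V_i$ of the family with $p_i\in V_i\subseteq q_i$.

For $j>i$ we have $p_j\notin V_i$. If $p_j$ is in a later column, this follows from Observation 1. If it is in the same column, it follows because $p_i$ is the last covered tuple of its strip. Hence the $V_i$ are distinct, and there are at most $k$ such cuts. The cuts made before a first covered tuple are counted in the same way, with the order inside each column reversed. ∎

### 3.4 Comparison with Arbitrary Summaries

A summary has no members $V_i$ to count. Instead, we count the measures that can be recovered from it.

**Lemma 2** *Fix a $k$-word summary, distinct tuples $p_1,\dots,p_r$, and queries $q_i\ni p_i$. For a measure vector $a$, call $i$ good if*

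1. *$q_i$ contains none of $p_{i+1},\dots,p_r$, and*
2. *the decoder of $q_i$ reads none of $p_i,\dots,p_r$.*

*For uniformly random $a$, the expected number of good indices is at most $k$.*

**Theorem 2** *Let $0<\varepsilon\le1$. For every $k$-word summary, there is a set $\Gamma$ of at most $3072\,\Lambda^2(h+1)\,k/\varepsilon^3$ cuts such that*
$$\varphi(q,\Gamma)\le(1+\varepsilon)\,t_q\qquad\text{for every query } q.$$

**Proof:** Put $\delta=\varepsilon/4$. The *scale* of a query $q$ is the largest power of two $s$ with $s\le\max(1,\delta t_q/\Lambda)$. Since $t_q\le n$, there are at most $h+1$ scales. By definition,
$$\Lambda(s-1)\le\delta t_q,\qquad t_q<2s\Lambda/\delta.\tag{1}$$

*Choosing the cuts.* For each scale $s$, divide the list of each column into consecutive *blocks* of $s$ tuples, ignoring a final remainder. Let $q$ have scale $s$. A block $b$ of this scale, in the column of a strip of $q$, is *light* for $q$ if it is contained in the strip and
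$$\sum_{p\in b}\pi_q(p)\le(1-\delta)s.$$

The blocks contained in the strips of $q$ are disjoint. Those that are not light therefore hold at most $t_q/(1-\delta)$ tuples altogether. Each strip has at most $2(s-1)$ tuples outside the blocks that it contains. By (1), the number of tuples of $q$ outside its light blocks is at most
$$\frac{t_q}{1-\delta}+2\delta t_q\le(1+\varepsilon)t_q\le2t_q.\tag{2}$$

In each strip that has a light block, cut just before the first light block and just after the last. Then (2) gives the required bound on $\varphi$. It remains to count the distinct cuts.

*Ordering the cuts.* Fix a column type and a scale $s$. Let $b_1,\dots,b_N$ be the distinct blocks, in columns of this type, that are the last light block of a strip of some query of scale $s$. List them first by column and then by position, and choose such a query $q_i$ for each $b_i$. These blocks are pairwise disjoint.

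By Observation 1, $q_i$ misses the blocks in later columns. The tuples of $q_i$ that follow $b_i$ in its own column lie outside the light blocks of $q_i$. Hence (2) gives
$$\Bigl|\,q_i\cap\bigcup_{j>i}b_j\Bigr|\le2t_{q_i}.\tag{3}$$

*Counting the cuts.* Put $\rho=\delta^2/(12\Lambda)$. Select each index $i$ with probability $\rho$, and choose $p_i$ uniformly from $b_i$. Make all these choices independently of each other and of $a$. We apply Lemma 2 to the selected pairs $(p_i,q_i)$, in their order.

Condition on $i$ being selected. Any given tuple equals $p_j$ for a selected $j>i$ with probability at most $\rho/s$. The index $i$ can fail to be good in three ways.

- Its decoder reads $p_i$. This has probability at most $1-\delta$, since $b_i$ is light.
- Its decoder reads a later selected tuple. This has probability at most $\rho t_{q_i}/s$.
- The query $q_i$ contains a later selected tuple. This has probability at most $2\rho t_{q_i}/s$, by (3).

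By (1), the last two probabilities sum to at most $6\rho\Lambda/\delta=\delta/2$. So a selected index is good with probability at least $\delta/2$. Lemma 2 holds for each outcome of our choices, and averaging gives $N\rho\delta/2\le k$. Thus
$$N\le24\Lambda k/\delta^3=1536\,\Lambda k/\varepsilon^3.$$

The same bound holds for first light blocks, with the order inside each column reversed. Summing over the two sides, the $\Lambda$ types and the $h+1$ scales completes the proof. ∎

**Theorem 3** *Let $0<\varepsilon\le1$ and*
$$S\ge6144\,\Lambda^2(h+1)\,k/\varepsilon^3=\Theta(k\varepsilon^{-3}\log^{2d-1}n).$$
*For every $k$-word summary, the plans of Algorithm 1 read on average at most $(1+\varepsilon)\sum_qf_qt_q$ tuples, and each reads at most $\lambda^d$ views. Hence*
$$\tau(M)\le(1+\varepsilon)\sum_qf_qt_q+O(\log^dn).$$

**Proof:** The cut set of Theorem 2 is feasible in the first step of the algorithm. Apply Lemma 1. ∎

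The algorithm does not need to know $k$, $\varepsilon$ or the summary.

### 3.5 A Logarithmic Factor Is Necessary

**Theorem 4** *Fix an integer $c\ge1$ and put $\beta=2c+1$. For all $k,J\ge1$, there is a workload on a line with $n=k\beta^{2J}$ tuples and the following properties. Some $k$-word summary has average cost $T=\sum_q f_qt_q\ge\sqrt{n/k}$, and every set $M$ of at most $kJ/2$ views has $\tau(M)\ge cT$.*

**Proof:** Divide the line into $k$ equal segments. For each segment and each $j$ with $J\le j<2J$, take as a query the segment without its last $\beta^j$ tuples. Give it frequency proportional to $\beta^{-j}$.

The summary stores the segment totals. Its decoder reads and subtracts the omitted tuples, so $t_q=\beta^j$. All $kJ$ queries contribute equally to $T$, and $T\ge\beta^J$.

Call the last $\beta^{j+1}-\beta^j=2ct_q$ tuples of such a query its *zone*. The zones are disjoint. If no view ends in the zone of $q$, then every view contained in $q$ misses that zone, so $Q(q,M)\ge2ct_q$. This happens for at least half of the queries. ∎

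Take $c=3$ and $k\le\sqrt n$. Then $T\ge n^{1/4}$ dominates the additive term of Theorem 3, so its conclusion requires $\Omega(k\log n)$ views. For $d=1$ and fixed $\varepsilon$, this matches the upper bound.

## 4 Maximizing Benefit

### 4.1 Motivation

We now turn to the objective of [1]. Until Section 4.4 we take $d=2$, with attributes $x$ and $y$. We shrink each candidate rectangle to the bounding box of its tuples.

If overlaps were allowed, the natural objective would be the coverage
$$F(M)=\sum_qf_q\,|U_q(M)|,\qquad U_q(M)=\bigcup\{R\in M:R\subseteq q\}.$$
This function is monotone and submodular. Hence $\ell$ greedy steps attain at least $1-e^{-\ell/k}$ times its maximum over $k$ candidates [3].

However, the chosen rectangles may cross one another, and then a plan can use only some of them. Our remedy is to *enlarge* them at random. A rectangle stretched over much of the height of a query behaves like an interval of the $x$-axis, and conflicts among intervals are easy to resolve. One distribution of stretches works for all queries.

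**Problem:** Given $P$, a workload and a quantity $k$, select at most $k$ range views of maximum benefit.

### 4.2 Stretched Greedy Algorithm

The *band* of a rectangle $R=X\times Y$ is the list of all tuples with $x\in X$, sorted by $y$. The *upward stretch of order $j$* is the run of $2^j|R|$ tuples of the band that starts at the lowest tuple of $R$. The *downward stretch* is the run of that length that ends at the highest tuple of $R$. If the band has no such run, the stretch is $R$ itself.

**Algorithm 2 Stretched Greedy Algorithm**

```
Given: a planar table P, a workload, and the space constraint k.
BEGIN
  Choose R_1,...,R_k greedily for F, among the rectangles
    with at least two tuples.
  for each i, independently
    Choose up or down, each with probability 1/2.
    Choose an order j ≥ 0 with probability 2^(-j-1).
    Materialize this stretch of R_i in place of R_i.
  end for;
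  return the materialized views;
END.
```

**Lemma 3** *Stretch any rectangles $R_1,\dots,R_k$ as in Algorithm 2. For every query $q$, one can choose stretched rectangles inside $q$, with disjoint $x$-ranges, whose expected total size is at least $|U_q(\{R_1,\dots,R_k\})|/48$.*

*Moreover, stretches and choices that attain the frequency-weighted sum of these bounds can be found in deterministic polynomial time.*

**Theorem 5** *In the plane, a deterministic polynomial-time algorithm selects at most $k$ range views whose benefit is at least $(1-1/e)/96>1/152$ times the benefit of any $k$-set family. In particular, it is a constant-factor approximation for the selection of rectangle views.*

**Proof:** Take a $k$-set family. Its one-tuple members save nothing, so discard them. Replace the other members by their bounding boxes. A set contained in a query has its bounding box inside that query, and a plan saves no more than the number of tuples that it covers. So the $F$-value of these boxes is at least the benefit of the family.

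There are $O(n^4)$ candidate rectangles, and the greedy phase attains at least $1-1/e$ of this value. Lemma 3 turns at least $1/48$ of the resulting coverage into disjoint plans. Each view $V$ in these plans has at least two tuples, so it saves $|V|-1\ge|V|/2$ reads. ∎

### 4.3 Using a Constant Factor More Space

Suppose that reading a view is free, as it nearly is when the views reside in memory and the table does not. Then a constant factor more space recovers almost all of the optimal saving.

**Lemma 4** *Let $0<\delta\le1/12$. Given a set $M_0$ of rectangles, one can draw $O(|M_0|\,\delta^{-3}\log(1/\delta))$ random rectangles with the following property. For every query $q$, a disjoint subfamily inside $q$ has expected total size at least $(1-11\delta)|U_q(M_0)|$. The rectangles and subfamilies can be found in polynomial time.*

**Theorem 6** *Let $0<\varepsilon\le1$. In the plane, a randomized polynomial-time algorithm selects $O(k\varepsilon^{-3}\log^2(2/\varepsilon))$ range views. In expectation, their plans avoid at least $1-\varepsilon$ times as many tuple reads as any $k$-set family avoids. View reads are not counted here.*

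**Proof:** Put $\delta=\varepsilon/12$. A $k$-set family avoids at most as many tuple reads as the $F$-value of its bounding boxes. Running $\lceil k\ln(1/\delta)\rceil$ greedy steps over all nonempty rectangles attains at least $1-\delta$ of that value. Now apply Lemma 4. ∎

### 4.4 More Than Two Attributes

We again charge for view reads.

**Theorem 7** *For fixed $d\ge3$, a deterministic polynomial-time algorithm selects at most $k$ range views with at least an $\Omega(1/\log^{d-2}n)$ fraction of the optimal benefit of $k$ range views.*

**Proof:** Put $\mu=\lambda^{d-2}$. Fix optimal views, shrunk to their bounding boxes, and optimal plans, with benefit $B^*$. Call a view *large* if it has at least $2\mu$ tuples. We run two procedures and return the best plans found.

*Large views supply at least half of $B^*$.* Split each large view by the dyadic decomposition of its last $d-2$ sides. This gives at most one piece of each of $\mu$ types. The pieces with two or more tuples hold at least half of the view. So for some type, at most $k$ such pieces have coverage at least $B^*/(4\mu)$.

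The dyadic products of this type divide the tuples that they contain into disjoint planar tables. The queries of such a table are those whose last $d-2$ sides contain its product. Run the greedy phase on the sum of the coverage functions of these tables, and apply Lemma 3 in each table. Trying every type yields benefit $\Omega(B^*/\mu)$.

*The other views supply at least half of $B^*$.* Every view with at least two tuples contains a box with exactly two. Hence there is a reference solution of at most $k$ two-tuple views with benefit at least $B^*/(4\mu)$.

Starting from plans without views, repeat the following step $k$ times. Choose the two-tuple box that can be added to the current plans of the greatest total frequency of queries, and add it to those plans. Let $G$ be the total gain.

Each use of a chosen view blocks at most two uses of reference views in the same query. For each reference view, the uses that are never blocked have total frequency at most the smallest gain of a step, which is at most $G/k$. So the reference benefit is at most $3G$. ∎

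## 5 Related Work

Harinarayan, Rajaraman and Ullman [4] proved the greedy benefit guarantee for data cubes. Gupta and Mumick [1] developed the AND-OR framework and posed the problem for range views, without fixing a cost model for it. Karloff and Mihail [5] showed that response time is inapproximable for general partial orders under an exact budget. The survey of Zinchenko and Ponomaryov [6] lists approximability with non-unary operators as open, even for benefit. We know of no earlier constant-factor guarantee for the planar problem studied here, and of no earlier guarantee for view selection against arbitrary summaries.

Ho et al. [7] studied prefix sums and blocked prefix sums for range queries on data cubes. Liang et al. [8] optimize precomputed aggregates in combination with sampling, for approximate answers. Our columns and strips are those of Bentley's range tree [9]. Yao [10] and Chazelle [11] proved space-time trade-offs for range aggregation in the semigroup model. Those bounds describe the hardest inputs, whereas Theorem 3 compares costs on each input. Afshani, Barbay and Chan [12] studied a different form of instance optimality in geometry, against restricted classes of algorithms and data structures.

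Our summaries are the systematic data structures studied by Gál and Miltersen [13]. Their linear case corresponds to Valiant's matrix rigidity [14, 15]. Thus, over a prime field, Theorem 3 also approximates the number of entries of a point-box incidence matrix that must be changed to bring its rank down to $k$. It loses a factor $1+\varepsilon$ in the changes and a polylogarithmic factor in the rank.

Lemma 2 is a standard compression argument, in the style of Gennaro and Trevisan [16]. Sampling to avoid the tuples that are read is akin to the untouched-submatrix arguments for rigidity [17]. What we add is the use of these ideas to convert every summary into views. The proofs of Lemmas 3 and 4 use the alteration method and elementary covering properties of intervals, both of which are classical.

## 6 Concluding Remarks

For range sums over a fixed number of attributes, efficiently selected views can match any summary of the data. The price is a polylogarithmic factor in space, a factor $1+\varepsilon$ in tuple reads, and polylogarithmically many view reads. For rectangles, a constant fraction of the optimal benefit needs no extra space. Table 1 collects the guarantees.

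| Theorem | Dimension | Competitor | Views selected | Guarantee |
|---|---|---|---|---|
| 1 | fixed $d$ | $k$-set family | $O(k\log^{d-1}n)$ | time $\le\mathrm{OPT}+O(\log^dn)$ |
| 3 | fixed $d$ | $k$-word summary | $O(k\varepsilon^{-3}\log^{2d-1}n)$ | time $\le(1+\varepsilon)\mathrm{OPT}+O(\log^dn)$ |
| 5 | 2 | $k$-set family | $k$ | benefit $\ge\mathrm{OPT}/152$ |
| 6 | 2 | $k$-set family | $O_\varepsilon(k)$ | expected tuple reads avoided $\ge(1-\varepsilon)\mathrm{OPT}$ |
| 7 | fixed $d\ge3$ | $k$ range views | $k$ | benefit $\Omega(\mathrm{OPT}/\log^{d-2}n)$ |

Table 1: Guarantees. OPT is the competitor's best value of the quantity in question.

Several questions remain open. For $d\ge2$, we only know that the right space factor in Theorem 3 lies between $\log n$ and $\log^{2d-1}n$. The constant in Theorem 5 has not been optimized, and we do not know whether any constant is achievable for $d\ge3$. Finally, our algorithms create their own boxes, so they do not apply when the views must come from a prescribed list.

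## A Proofs of Lemmas

**Proof of Lemma 1:** Each tuple lies in $(h+1)^{d-1}$ columns, so there are polynomially many cut positions in nonempty columns. For positions $g<g'$ in column $C$, let $w_C(g,g')$ be $g'-g$ times the total frequency of the queries that have a strip in $C$ containing the run between these positions. Then
$$\sum_qf_q\bigl(|q|-\varphi(q,\Gamma)\bigr)=\sum_C\ \sum_{\substack{g<g'\text{ consecutive}\\ \text{cuts of }\Gamma\text{ in }C}}w_C(g,g').$$

So the best choice of $c$ cuts in one column is a heaviest path with $c$ vertices in an acyclic graph, which dynamic programming finds. A second dynamic program divides the budget among the columns. The budget may be capped at the number of positions, so the time is polynomial.

A column with $c\ge2$ cuts yields $2c-3$ views, so there are at most $S$ views in all. Each tree has height at most $h$. Every core is therefore a disjoint union of at most $\lambda$ views, and a query uses at most $\Lambda\lambda=\lambda^d$ views. A tuple lies in at most $h+1$ views in each of its columns. ∎

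**Proof of Lemma 2:** We describe $a$ by a string over $\mathbb Z_m$. The string lists $E(a)$, then the $n-r$ measures outside $\{p_1,\dots,p_r\}$, and then $a_{p_i}$ for each index $i$ that is not good, in increasing order.

A reader recovers $a_{p_1},\dots,a_{p_r}$ in turn. At step $i$ it knows all measures except those of $p_i,\dots,p_r$. It checks the first condition for goodness, and then simulates the decoder of $q_i$, stopping if an unknown measure is requested. It thereby learns whether $i$ is good.

If $i$ is good, the decoder outputs a sum in which $a_{p_i}$ is the only unknown term, and the reader subtracts the other terms. Otherwise the reader takes the next symbol of the string.

The reader recovers $a$ and knows where the string ends, so the code is prefix-free. A prefix-free code over $m$ symbols for $m^n$ equally likely objects has expected length at least $n$. Our string has length $k+n$ minus the number of good indices, and the lemma follows. ∎

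**Proof of Lemma 3:** Fix $q$, write $U=U_q(\{R_1,\dots,R_k\})$, and consider only the indices $i$ with $R_i\subseteq q$. Let $X_i$ be the $x$-range of $R_i$, and let $D_i$ be the set of tuples of $q$ with $x\in X_i$. Then $D_i$ is a run of the band of $R_i$, and it contains $R_i$.

Assign each tuple of $U$ to one $R_i$ that contains it. Let $w_i\le|R_i|$ be the number of tuples assigned to $R_i$, so that $\sum_iw_i=|U|$.

The run from the bottom of $R_i$ to the top of $D_i$, and the run from the bottom of $D_i$ to the top of $R_i$, together cover $D_i$. One of them has at least $|D_i|/2$ tuples. Let $V_i$ be the longest stretch in that direction that fits in this run, and let $\ell_i=|V_i|=2^j|R_i|$. Then
$$V_i\subseteq D_i,\qquad |D_i|<4\ell_i,\qquad \Pr[V_i\text{ is drawn}]\ge2^{-j-2}=\frac{|R_i|}{4\ell_i}.$$

Using an extra coin, we can therefore *mark* $i$ with probability exactly $w_i/(24\ell_i)$, and only when $V_i$ is drawn. The indicators $\xi_i$ of the marks are independent.

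Order the indices by $\ell_i$, breaking ties arbitrarily. Let $N(i)$ be the set of earlier indices $j$ for which $X_j$ meets $X_i$. Discard each marked $j$ that lies in $N(i)$ for some marked $i$. The remaining marked stretches have disjoint $x$-ranges, and their total size is at least
$$\Phi_q=\sum_i\ell_i\xi_i-\sum_i\sum_{j\in N(i)}\ell_j\xi_i\xi_j.$$

The intervals $X_j$ with $j\in N(i)$ are covered by three intervals: $X_i$, the one among them that reaches farthest left, and the one that reaches farthest right. Each of the three contains the $x$-values of fewer than $4\ell_i$ tuples of $q$. Hence $\sum_{j\in N(i)}w_j\le12\ell_i$, and
$$\mathbb E\,\Phi_q=\frac{|U|}{24}-\frac1{576}\sum_i\frac{w_i}{\ell_i}\sum_{j\in N(i)}w_j\ \ge\ \frac{|U|}{24}-\frac{12|U|}{576}=\frac{|U|}{48}.$$

Finally, each rectangle has $O(\log n)$ distinct stretches. Each of the polynomially many terms of $\sum_qf_q\Phi_q$ depends on at most two stretches and two extra coins. Its conditional expectations can thus be computed exactly, and we fix the stretches and coins one at a time without decreasing the expectation. ∎

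**Proof of Lemma 4:** We use the following fact twice. A minimal subfamily of intervals with the same union as a given family covers each point at most twice. Its members can also be shrunk to disjoint intervals with that union.

*The construction.* For a nonempty $R_i\in M_0$, let $r_i=|R_i|$. We define the *kit of order $j$* for $R_i$ in three steps.

1. In the band of $R_i$, take $R_i$ and the next $2^{j+1}r_i$ tuples on each side, as far as they exist.
2. Divide this window into runs of $\max(1,\lfloor\delta2^jr_i\rfloor)$ tuples, the last possibly shorter.
3. Divide each run $L$, in $x$-order, into parts of $\max(1,\lfloor\delta|L|\rfloor)$ tuples, the last possibly shorter.

The kit consists of these parts, which are $O(\delta^{-2})$ disjoint rectangles. For each $i$, draw $\nu=\lceil2\delta^{-1}\ln(1/\delta)\rceil$ kits independently, taking order $j$ with probability $2^{-j-1}$.

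Fix $q$ and put $U=U_q(M_0)$. For the indices with $R_i\subseteq q$, define $X_i$ and $D_i$ as in the proof of Lemma 3. Call $i$ *ready* if we drew its kit of the order $j$ with $2^jr_i\le|D_i|<2^{j+1}r_i$. One draw achieves this with probability at least $r_i/(2|D_i|)$. Let $Z$ be the union of the sets $D_i$ over the ready indices.

*Most of $Z$ can be covered disjointly.* Let $i$ be ready, so that the window of its kit contains $D_i$. Let $X'\subseteq X_i$ be an interval. At most two runs lie partly inside and partly outside $D_i$, and each of them has at most $\delta|D_i|$ tuples. In a run $L\subseteq D_i$, at most two parts lie partly inside and partly outside $X'$, and each has at most $\delta|L|$ tuples. So the parts contained in $\{p\in D_i:x_p\in X'\}$ cover all but $4\delta|D_i|$ of that set.

Take a minimal subfamily of the ready intervals $X_i$ with the same union. For it, $\sum_i|D_i|\le2|Z|$. Shrink its members to disjoint intervals and apply the bound above to each. We obtain disjoint rectangles inside $q$ of total size at least $(1-8\delta)|Z|$.

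*The set $Z$ is large.* For $p\in q$, put
$$\gamma(p)=\sum_{i:\,p\in D_i}\frac{r_i}{|D_i|},\qquad G=\{p\in q:\gamma(p)\ge\delta\},\qquad H=\frac1\delta\sum_{p\in q\setminus G}\gamma(p).$$
By independence and concavity,
$$\Pr[p\in Z]\ge1-e^{-\nu\gamma(p)/2}\ge(1-\delta)\min\bigl(1,\gamma(p)/\delta\bigr).$$
Thus $\mathbb E|Z|\ge(1-\delta)(|G|+H)$.

It remains to bound $|U|$. Since $\delta H=\sum_ir_i|D_i\setminus G|/|D_i|$, the indices with $|D_i\setminus G|\ge\delta|D_i|$ satisfy $\sum r_i\le H$. Let $W$ be the union of the sets $D_i$ over the other indices. Passing to a minimal subfamily gives $|W\setminus G|\le2\delta|W|$, and hence $|W|\le|G|/(1-2\delta)$. Therefore
$$|U|\le H+|W|\le\frac{|G|+H}{1-2\delta}.$$
The expected size of the disjoint subfamily is thus at least $(1-8\delta)(1-\delta)(1-2\delta)|U|\ge(1-11\delta)|U|$. ∎
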